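\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator*{\esssup}{esssup}

\title{Classical Solutions of the Swing Option BSPDE:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BD2} proved that the value process of a non-Markovian swing option problem is the
unique classical solution of a first order backward SPDE. Their cashflow process is
nonnegative, adapted, right-continuous and left-continuous in expectation, and its supremum
is in $L^p$ for some $p>1$. We give a short, self-contained proof under the same assumptions.
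Differentiability in the volume variable follows from a pathwise identity which writes the
reward as an integral of the cashflow at exit times. A single estimate for one small time
step then yields both the equation and the uniqueness of its solution. No chain rule,
differential inclusion or optimal stopping problem is needed.
\\[0.2cm] \emph{Keywords:} Backward SPDE, dynamic programming, exit times, swing options.
\\[0.2cm] \emph{AMS classification:} 60H15; 49L20; 91G20.
\end{abstract}

\section{Introduction}

The holder of a swing option collects a cashflow $X$ at a rate of her choice. The rate may
not exceed a constant $L>0$, and the total volume exercised up to the maturity $T$ may not
exceed one. This continuous time model goes back to \citet{Ke}. We work under the
\emph{standing assumptions} of \citet{BD1,BD2}: the filtered probability space
$(\Omega,\mathcal F,\mathbb F,P)$ satisfies the usual conditions, $X$ is nonnegative, adapted
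and right-continuous, and
\[
X^*:=\sup_{0\le t\le T}X(t)\in L^p\quad\text{for some }p>1.
\]
Write $E_t=E[\,\cdot\,|\mathcal F_t]$, and $\lambda$ for Lebesgue measure. For $t\in[0,T]$ and
an $\mathcal F_t$-measurable $Y\le1$, let $U(t,Y)$ consist of the $[0,L]$-valued progressively
measurable processes $u$ on $[t,T]$ with $\int_t^Tu(s)ds\le 1-Y$. (Measurable adapted controls
give the same problem, since they agree $\lambda\otimes P$-a.e.\ with their optional
projections.) The value of the option is
\[
\bar J(t,Y):=\esssup_{u\in U(t,Y)}E_t\Big[\int_t^Tu(s)X(s)ds\Big].
\]
We set
\[
\ell(t):=1-L(T-t),\qquad \Delta_t:=(\ell(t),1),\qquad \bar\Delta_t:=[\ell(t),1].
\]
For $y\le\ell(t)$ the volume constraint is void. Accordingly, a function on $\bar\Delta_t$ is
extended to the left by its value at $\ell(t)$. The one-sided derivatives in $y$ are denoted
by $D^\pm_y$.

\citet{BD1} characterized $\bar J$ by a first order backward stochastic partial differential
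equation (BSPDE), together with the solvability of a differential inclusion. \citet{BD2}
replaced the inclusion by a $\mathcal C^1$-condition in the case where $X$ is
\emph{left-continuous in expectation} (LCE). This means that
$E[X(\sigma_n)]\to E[X(\sigma)]$ whenever $[0,T]$-valued stopping times $\sigma_n$ increase
(not necessarily strictly) to $\sigma$. The aim of this paper is a simpler proof of their main
result.

\begin{thm}[Bender and Dokuchaev, 2017, Theorem 1.1]\label{thm:main}
Let $X$ satisfy the standing assumptions and be LCE. Consider the following conditions on a
measurable random field $(V(t,y),\ t\in[0,T],\ y\in\bar\Delta_t)$.
\begin{enumerate}
\item[a)] There is an integrable random variable $C$ such that, outside one null set and for
all $t\in[0,T]$, the function $V(t,\cdot)$ is Lipschitz on $\bar\Delta_t$ with constant $C$,
and $D_y^-V(t,\cdot)$ exists and is left-continuous on $\bar\Delta_t$.
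\item[b)] For each $t\in[0,T]$, almost surely, $V(t,\cdot)$ is continuously differentiable on
$\Delta_t$.
\item[c)] For each $t\in[0,T]$ and $y\in\Delta_t$, with $\theta=T-(1-y)/L$, the derivative
$\partial_yV(s,y)$ exists $\lambda\otimes P$-a.e.\ on $[t,\theta]\times\Omega$, and almost surely
\begin{equation}\label{eq:BSPDE}
V(t,y)=E_t\Big[\int_\theta^TLX(s)ds+L\int_t^\theta\big(X(s)+\partial_yV(s,y)\big)_+ds\Big].
\end{equation}
Moreover, for each $t\in[0,T]$, almost surely,
\begin{equation}\label{eq:boundary}
V(t,\ell(t))=E_t\Big[\int_t^TLX(s)ds\Big],\qquad V(t,1)=0.
\end{equation}
\end{enumerate}
Then:\\
(i) $\bar J$ has a measurable version which satisfies a), b) and c).\\
(ii) If $V$ satisfies a), b) and c), then $V(t,y)=\bar J(t,y)$ almost surely for each
$t\in[0,T]$ and $y\in\bar\Delta_t$.
\end{thm}

The original proof has three components. The equation and a verification theorem are taken
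from \citet{BD1}. For uniqueness, the differential inclusion is solved by a monotone
approximation with Lipschitz differential equations and a weak limit. For smoothness, two
separate perturbation arguments bound the one-sided derivatives in terms of two classes of
predictable stopping times. We know of no other proof of the theorem. \citet{Do} derives a
multidimensional form of the equation with one-sided derivatives, but leaves uniqueness open.
The uniqueness theorems of \citet{QW} and \citet{Qiu} concern viscosity solutions on the whole
space in a Brownian filtration.

We replace the first two components by one estimate, Proposition \ref{prop:step}. For a field
which is $\mathcal C^1$ in $y$, a dynamic programming step of length $h$ and a BSPDE step of
length $h$ differ by $o(h)$, at almost every time and along a sequence $h\to0$. Applied to the
value process, this gives the equation. Applied to a solution, at the point where it is
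farthest from the value process, it gives uniqueness. The third component is replaced by the
pathwise identity
\[
\text{reward from the initial level }y\ =\ \int_y^1X(\tau(z))\,dz
\]
of Lemma \ref{lem:exit}, in which $\tau(z)$ is the time at which the controlled path started
at $z$ leaves the domain. It treats both one-sided derivatives and both parts of the boundary
at once. Apart from textbook facts, everything is proved below. We do not treat the optimal
stopping representations and the duality theorem, which are further results of \citet{BD2}.

Several ingredients are borrowed. Section \ref{sec:basic} follows the elementary opening steps
of \citet{BD1}. The use of LCE at the exit time of an optimal path, and the reduction of b) to
countably many random points, are due to \citet{BD2}. Touching a concave value function from
below is the method of \citet{BSch}. Decomposing a control according to passage times of
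levels is familiar from singular control, see e.g.\ \citet{GT}. The argument at a maximum
point, and the pairing of monotonicity with consistency, come from viscosity theory
\citep{CEL,BSou}. Lemma \ref{lem:lebesgue} is a variant of the Scorza-Dragoni type results on
Lebesgue points used for equations with time-measurable data, cf.\ \citet{FPR}.

Section \ref{sec:basic} constructs a good version of $\bar J$. Section \ref{sec:unique}
contains the one-step estimate and part (ii) of the theorem, which, as in \citet{BD2}, holds
without LCE. Part (i) is proved in Section \ref{sec:regular}.

\section{Basic properties of the value process}\label{sec:basic}

The standing assumptions are in force from now on. LCE is not assumed before Section
\ref{sec:regular}. The following facts are known from \citet{BD1}; we include their proof.

\begin{prop}\label{prop:version}
There are a measurable adapted field $(J(t,y),\ t\in[0,T],\ y\le1)$ and an integrable random
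variable $C$ such that $J(t,\omega,\cdot)$ is concave and $C(\omega)$-Lipschitz for all
$(t,\omega)$. For each $t$ and each $\mathcal F_t$-measurable $Y\le1$, we have
$J(t,Y)=\bar J(t,Y)$ a.s., and the essential supremum is attained.
\end{prop}

\begin{proof}
The set $U(t,Y)$ is convex, closed and bounded in $L^{p/(p-1)}([t,T]\times\Omega)$, hence weakly
compact. So the continuous linear functional $u\mapsto E[\int_t^TuX\,ds]$ has a maximizer
$u^*$ on it. If another control had a larger conditional reward on a set $G\in\mathcal F_t$ of
positive probability, then using it on $G$ and $u^*$ on $G^c$ would increase the expected
reward. Thus $u^*$ attains $\bar J(t,Y)$.

Let $Z$ be a right-continuous version of the martingale $E_t[X^*]$. By Doob's inequality,
$C:=\sup_tZ(t)$ is integrable. For $\mathcal F_t$-measurable $Y_1,Y_2\le1$, for $y\le 1$ and for
$r\in[t,T]$ we have, almost surely,
\begin{gather}
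|\bar J(t,Y_1)-\bar J(t,Y_2)|\le Z(t)|Y_1-Y_2|\le C|Y_1-Y_2|,\label{eq:lip}\\
\bar J(t,Y_1)+\bar J(t,Y_2)\le2\bar J\big(t,(Y_1+Y_2)/2\big),\label{eq:concave}\\
0\le\bar J(t,y)-E_t[\bar J(r,y)]\le L(r-t)Z(t).\label{eq:super}
\end{gather}
For \eqref{eq:lip}, switch off an optimal control for $Y_1$ once it has spent $1-Y_2$. This
loses a volume of at most $|Y_1-Y_2|$; then exchange $Y_1$ and $Y_2$. For \eqref{eq:concave},
average two optimal controls. For \eqref{eq:super}, extend an optimal control on $[r,T]$ by
zero, and restrict an optimal control on $[t,T]$ to $[r,T]$.

By \eqref{eq:super}, $\bar J(\cdot,y)$ is a supermartingale with continuous mean. It therefore
has a right-continuous modification \citep[Theorem 1.3.13]{KS}, which we take as $J(\cdot,y)$
for rational $y$. Outside one null set, $J(t,\cdot)$ is $C$-Lipschitz and midpoint concave on
the rationals for all rational $t$ and $t=T$, and then for all $t$ by right-continuity. Put
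$J=0$ on the null set and extend $J$ continuously in $y$. The resulting field is measurable,
adapted, concave and $C$-Lipschitz. Finally, by \eqref{eq:lip}, almost surely
$|\bar J(t,Y)-J(t,y)|\le C|Y-y|$ for all rational $y\le1$. Let $y\to Y(\omega)$.
\end{proof}

The letter $J$ always denotes this version. Since $X\ge0$, the rate $L$ is optimal whenever it
is admissible. Hence, for each $t$, almost surely,
\begin{equation}\label{eq:Jboundary}
J(t,y)=E_t\Big[\int_t^TLX(s)ds\Big]\quad\text{for all }y\le\ell(t),\qquad J(t,1)=0.
\end{equation}
For a field $V$ and $0<h\le T-t$, define the dynamic programming step
\[
S_hV(t,Y):=\esssup_{u\in U(t,Y)}
E_t\Big[\int_t^{t+h}uX\,ds+V\Big(t+h,Y+\int_t^{t+h}u\,ds\Big)\Big].
\]
Then
\begin{equation}\label{eq:DPP}
J(t,Y)=S_hJ(t,Y).
\end{equation}
Indeed, the restriction of $u\in U(t,Y)$ to $[t+h,T]$ lies in $U(t+h,Y+\int_t^{t+h}u\,ds)$,
which gives `$\le$'. Replacing this restriction by an optimal control gives `$\ge$'.

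We shall twice use that the smallest maximizer $Y$ of a continuous random function on $[a,b]$
with $\mathcal F_t$-measurable values is $\mathcal F_t$-measurable. This holds because, for
$c\in[a,b]$, we have $Y\le c$ exactly when the maxima over $[a,c]$ and $[a,b]$ agree.

\section{Uniqueness of classical solutions}\label{sec:unique}

In this section we prove part (ii) of Theorem \ref{thm:main} in the following form.

\begin{thm}\label{thm:unique}
Under the standing assumptions alone, a measurable field which satisfies a), b) and c) is a
version of $\bar J$.
\end{thm}

Call a measurable adapted field $(V(t,y),\ t\in[0,T],\ y\le1)$ \emph{regular} if it has the
properties in a) on all of $(-\infty,1]$ and for all $\omega$, satisfies b), and $V(t,1)=0$
a.s.\ for each $t$. We abbreviate $V':=D^-_yV$. This field is measurable and adapted, and
$|V'|\le C$. By left-continuity, the suprema over open intervals which appear below can be
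taken over rational points, so they are measurable.

We fix a regular field $V$. Although $V'$ is only measurable in time, it has the following
continuity property.

\begin{lem}\label{lem:lebesgue}
For $y<1$ and $0<h\le T-t$ let
\[
\rho(t,h,y):=\sup_{y<z<(y+Lh)\wedge1}|V'(t+h,z)-V'(t,y)|
+\frac1h\int_t^{t+h}|V'(s,y)-V'(t,y)|\,ds .
\]
There is a sequence $h_n\downarrow0$ such that for almost every $t\in[0,T)$, almost surely,
$\rho(t,h_n,y)\to0$ for all $y\in\Delta_t$.
\end{lem}

\begin{proof}
Let $g_1,g_2,\ldots$ enumerate the processes $s\mapsto\sup_{z\in I}|V'(s,z)-q|$, where $q$ is
rational and $I\subset(-\infty,1)$ is an open interval with rational endpoints. Extend them by
zero for $s>T$. Each is bounded by an integrable random variable. Translations are continuous
in $L^1(\mathbb R)$, so by dominated convergence we can choose $h_n\downarrow0$ with
\[
E\Big[\int_0^T|g_k(t+h_n)-g_k(t)|\,dt\Big]\le2^{-n}\qquad\text{for }k\le n.
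\]
These bounds are summable in $n$. Together with Lebesgue's differentiation theorem and Fubini's
theorem, this shows that for almost every $t$, almost surely,
\begin{equation}\label{eq:g}
g_k(t+h_n)\to g_k(t),\qquad \frac1{h_n}\int_t^{t+h_n}g_k(s)ds\to g_k(t)\qquad\text{for all }k.
\end{equation}
Take $(t,\omega)$ for which \eqref{eq:g} holds and $V'(t,\cdot)$ is continuous on $\Delta_t$.
Given $y\in\Delta_t$ and $\varepsilon>0$, choose $I\ni y$ and $q$ such that the corresponding
process satisfies $g_k(t)<\varepsilon$. For large $n$ we have $[y,y+Lh_n]\subset I$, and the
triangle inequality gives $\limsup_n\rho(t,h_n,y)\le4g_k(t)<4\varepsilon$.
\end{proof}

For an $\mathcal F_t$-measurable $Y$ with values in $\Delta_t$, define the BSPDE step and its
distance from the dynamic programming step by
\begin{align*}
R_hV(t,Y)&:=E_t\Big[V(t+h,Y)+L\int_t^{t+h}\big(X(s)+V'(s,Y)\big)_+ds\Big],\\
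e_V(t,h,Y)&:=E\big[\,|S_hV(t,Y)-R_hV(t,Y)|\,\big].
\end{align*}

\begin{prop}\label{prop:step}
We always have $e_V(t,h,Y)\le Kh$, where $K=2LE[X^*+C]$. Moreover, for almost every
$t\in[0,T)$, we have $e_V(t,h_n,Y)=o(h_n)$ for every $\mathcal F_t$-measurable $Y$ with values
in $\Delta_t$.
\end{prop}

\begin{proof}
Both $S_hV(t,Y)$ and $R_hV(t,Y)$ are within $LhE_t[X^*+C]$ of $E_t[V(t+h,Y)]$. This proves the
first claim. For the second, take $t$ as in Lemma \ref{lem:lebesgue}, write $h=h_n$, and put
\[
\xi:=X(t)+V'(t,Y),\qquad
\varepsilon_n:=\rho(t,h,Y)+\sup_{t\le s\le t+h}|X(s)-X(t)|.
\]
Then $\varepsilon_n\to0$ a.s.\ and $\varepsilon_n\le4C+X^*$. Let $u\in U(t,Y)$ and
$A=\int_t^{t+h}u\,ds$. Since a Lipschitz function is the integral of its derivative,
\[
\Big|\int_t^{t+h}uX\,ds+V(t+h,Y+A)-V(t+h,Y)-A\xi\Big|\le Lh\,\varepsilon_n .
\]
We have $A\xi\le(Lh\wedge(1-Y))\,\xi_+$. As $\xi$ and $Y$ are $\mathcal F_t$-measurable, equality
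is attained by an admissible control which is constant on $[t,t+h]$ and zero afterwards. Hence
\[
\big|S_hV(t,Y)-E_t[V(t+h,Y)]-(Lh\wedge(1-Y))\,\xi_+\big|\le LhE_t[\varepsilon_n].
\]
Directly from the definition of $\varepsilon_n$,
\[
\big|R_hV(t,Y)-E_t[V(t+h,Y)]-Lh\,\xi_+\big|\le LhE_t[\varepsilon_n].
\]
Thus $e_V(t,h_n,Y)/h_n\le2LE[\varepsilon_n]+LE[\xi_+\mathbf 1_{\{Lh_n>1-Y\}}]$, which tends to
zero by dominated convergence.
\end{proof}

\begin{cor}\label{cor:monotone}
Let $V$ be regular, $0<\theta\le T$, and $f:[0,\theta]\to[0,\infty)$ with $f(\theta)=0$. Suppose
that for each $t<\theta$ there is an $\mathcal F_t$-measurable $Y_t$ with values in $\Delta_t$
such that
\[
f(t)\le f(t+h)+e_V(t,h,Y_t)\qquad\text{for }0<h\le\theta-t.
\]
Then $f=0$.
\end{cor}

\begin{proof}
By the first claim of Proposition \ref{prop:step}, $F(t):=f(t)+Kt$ is nondecreasing. So $F$ is
differentiable almost everywhere and $F(\theta)-F(t)\ge\int_t^\theta F'(s)ds$. By the second
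claim, $F'\ge K$ almost everywhere. Therefore $f(t)\le f(\theta)=0$ for every $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $V$ satisfy a), b) and c). Set $V=0$ on the null set in a), and recall that
$V(t,y)=V(t,\ell(t))$ for $y<\ell(t)$. By c) and completeness of the filtration, $V$ is adapted.
So $V$ is regular. Since $V'(s,y)=0$ for $y\le\ell(s)$ and $X\ge0$, condition c) gives
\[
V(t,y)=E_t\Big[L\int_t^T\big(X(s)+V'(s,y)\big)_+ds\Big]\qquad\text{for each }t\text{ and }y<1.
\]
Consequently, for every $\mathcal F_t$-measurable $Y$ with values in $\Delta_t$,
\begin{equation}\label{eq:R}
V(t,Y)=R_hV(t,Y).
\end{equation}
Indeed, the tower property gives this identity with a constant $y<1$ in place of $Y$, and hence
with the finitely valued variables $2^{-k}\lfloor2^kY\rfloor$. These increase to $Y$, and a)
allows us to pass to the limit by dominated convergence.

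Put $m(t):=\sup_{y\le1}|V(t,y)-J(t,y)|$. By \eqref{eq:boundary} and \eqref{eq:Jboundary}, almost
surely $V(t,\cdot)=J(t,\cdot)$ outside $\Delta_t$. So $m(T)=0$, and $m(t)$ is integrable by the
Lipschitz bounds. For $t<T$, let $Y_t$ be the smallest maximizer of $|V(t,\cdot)-J(t,\cdot)|$ on
$\bar\Delta_t$ if this point lies in $\Delta_t$. Otherwise $m(t)=0$ a.s., and we let $Y_t$ be the
midpoint of $\Delta_t$. The definition of $S_h$ implies
$|S_hV(t,Y_t)-S_hJ(t,Y_t)|\le E_t[m(t+h)]$. Hence, by \eqref{eq:R} and \eqref{eq:DPP},
\begin{align*}
m(t)&=|R_hV(t,Y_t)-S_hJ(t,Y_t)|\\
&\le|R_hV(t,Y_t)-S_hV(t,Y_t)|+E_t[m(t+h)].
\end{align*}
Corollary \ref{cor:monotone}, with $\theta=T$ and $f(t)=E[m(t)]$, shows that $m(t)=0$ a.s.\ for
each $t$.
\end{proof}

\begin{rem}
Condition b) entered only through Lemma \ref{lem:lebesgue}, but it cannot be dropped. For $X=0$,
the nonzero function $V(t,y)=\min\{1-y,\,y-\ell(t)\}$ satisfies a) and c).
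\end{rem}

\section{Regularity of the value process}\label{sec:regular}

The main step towards part (i) of Theorem \ref{thm:main} is condition b).

\begin{thm}\label{thm:smooth}
Let $X$ satisfy the standing assumptions and be LCE. Then, for each $t\in[0,T]$, almost surely,
$J(t,\cdot)$ is continuously differentiable on $\Delta_t$.
\end{thm}

As $\Delta_T$ is empty, we fix $t<T$. The idea is to run one control $u$ from all initial levels
at once. The levels whose paths are still inside the domain form an interval. It shrinks from
the right at speed $u$ and from the left at speed $L-u$.

To be precise, let $u$ be any $[0,L]$-valued progressively measurable process on $[t,T]$, with
no volume constraint. Put
\[
\alpha(s):=\ell(t)+\int_t^s(L-u(r))dr,\qquad\beta(s):=1-\int_t^su(r)dr,
\]
and, for $z\in\Delta_t$,
\[
\tau(z):=\inf\Big\{s\ge t;\ z+\int_t^su(r)dr\notin\Delta_s\Big\}\in(t,T].
\]
The condition $z+\int_t^su\,dr\in\Delta_s$ means $\alpha(s)<z<\beta(s)$. Here $\alpha$ is
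nondecreasing, $\beta$ is nonincreasing, and both are continuous. Thus
\begin{equation}\label{eq:interval}
\{z\in\Delta_t;\ \tau(z)>s\}=(\alpha(s),\beta(s)),\qquad\beta(s)-\alpha(s)=L(T-s).
\end{equation}
In particular, $\tau$ is jointly measurable in $(\omega,z)$, and $\tau(Y)$ is a stopping time for
each $\mathcal F_t$-measurable $Y$ with values in $\Delta_t$. For $y\in\Delta_t$ define
\[
u^y(s):=\begin{cases}
u(s),&s<\tau(y),\\
0,&s\ge\tau(y)\text{ and }\beta(\tau(y))=y,\\
L,&\text{otherwise.}
\end{cases}
\]
So $u^y$ follows $u$ up to the exit time. It then stops if the volume is exhausted, and runs at
the full rate if it is not.

\begin{lem}\label{lem:exit}
For every $\omega$ and every $y\in\Delta_t$,
\[
\int_t^Tu^y(s)ds=1-y,\qquad\int_t^Tu^y(s)X(s)ds=\int_y^1X(\tau(z))dz.
\]
In particular, $u^Y\in U(t,Y)$ for each $\mathcal F_t$-measurable $Y$ with values in $\Delta_t$.
\end{lem}

\begin{proof}
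By \eqref{eq:interval},
\[
G(s):=\lambda\{z\in(y,1);\ \tau(z)>s\}=\big(\beta(s)-\max\{y,\alpha(s)\}\big)_+ .
\]
For $s\le\tau(y)$ this equals $\beta(s)-y$. For $s\ge\tau(y)$ it equals $0$ if $\beta(\tau(y))=y$.
Otherwise $\alpha(\tau(y))=y$, and it equals $L(T-s)$. Hence $G(s)=\int_s^Tu^y(r)dr$ for all
$s\in[t,T]$. This says that the image of Lebesgue measure on $(y,1)$ under $\tau$ is
$u^y(s)ds$. Integrate the functions $1$ and $X$ against this measure.
\end{proof}

\begin{prop}\label{prop:derivative}
Let $X$ be LCE, and let $Y$ be $\mathcal F_t$-measurable with values in a fixed compact
subinterval of $\Delta_t$. Then $D^-_yJ(t,Y)=D^+_yJ(t,Y)$ almost surely.
\end{prop}

\begin{proof}
Let $u^*$ be optimal for $\bar J(t,Y)$, and let $\sigma$ be the first time $s$ at which
$Y+\int_t^su^*dr\notin\Delta_s$. We apply the above construction to
\[
u:=u^*\mathbf 1_{[t,\sigma)}+\tfrac L2\,\mathbf 1_{[\sigma,T]}.
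\]
Then $\tau(Y)=\sigma$. Moreover $u^Y\ge u^*$ a.e., because $u^*$ vanishes a.e.\ once the volume is
exhausted. As $X\ge0$, the control $u^Y$ is optimal too. For all sufficiently small $|r|$, the
control $u^{Y+r}$ belongs to $U(t,Y+r)$. Lemma \ref{lem:exit} and Fubini's theorem therefore give
\begin{equation}\label{eq:touch}
E[J(t,Y+r)-J(t,Y)]\ge-\int_0^r\varphi(v)dv,\qquad\varphi(v):=E[X(\tau(Y+v))].
\end{equation}

We claim that $\varphi$ is continuous at $0$. It suffices to consider monotone sequences
$v_n\to0$. Put $\tau_n=\tau(Y+v_n)$. An open interval which contains $Y$ contains $Y+v_n$ for
large $n$, and if it contains $Y+v_n$ then it contains $Y+v_{n+1}$. By \eqref{eq:interval}, this
shows that $\tau_n\wedge\sigma\uparrow\sigma$. Next, $Y$ equals $\alpha(\sigma)$ or
$\beta(\sigma)$, and after time $\sigma$ both endpoints move inwards at speed $L/2$. Hence
$\tau_n\le\sigma+2|v_n|/L$, and so $\tau_n\vee\sigma\to\sigma$. Now
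\[
\varphi(v_n)=E[X(\tau_n\wedge\sigma)]+E[X(\tau_n\vee\sigma)]-E[X(\sigma)].
\]
The first term tends to $E[X(\sigma)]=\varphi(0)$ by LCE. The second does so by right-continuity
and dominated convergence. This proves the claim.

Divide \eqref{eq:touch} by $r$, and let $r\downarrow0$ and $r\uparrow0$. The difference quotients
are bounded by $C$, so
\[
E[D^+_yJ(t,Y)]\ge-\varphi(0)\ge E[D^-_yJ(t,Y)].
\]
Since $D_y^+J\le D_y^-J$ by concavity, the two derivatives agree almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
For rationals $a<b$ in $\Delta_t$ and rational $q$, let $Y_{a,b,q}$ be the smallest maximizer of
$y\mapsto J(t,y)-qy$ on $[a,b]$. By Proposition \ref{prop:derivative}, outside one null set,
$J(t,\cdot)$ is differentiable at all these points. Suppose that, for some $\omega$ outside this
set, $D^+_yJ(t,y)<D^-_yJ(t,y)$ at a point $y\in\Delta_t$. Choose $q$ strictly between these
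numbers, and $a<y<b$. By concavity $y=Y_{a,b,q}(\omega)$, a contradiction. So $J(t,\cdot)$ is
differentiable on $\Delta_t$, and a differentiable concave function is continuously
differentiable.
\end{proof}

The equation now follows from a second application of Corollary \ref{cor:monotone}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (ii) is Theorem \ref{thm:unique}. For (i) we take the version $J$. A concave Lipschitz
function on $(-\infty,1]$ has a left-continuous left derivative, so a) holds. Condition b) is
Theorem \ref{thm:smooth}, and \eqref{eq:boundary} follows from \eqref{eq:Jboundary}. In
particular, $J$ is regular.

Fix $y\in\Delta_0$ and let $\theta=T-(1-y)/L$. Then $y\in\Delta_t$ exactly for $t<\theta$, and
$y=\ell(\theta)$. By b) and Fubini's theorem, the measurable processes $D^\pm_yJ(\cdot,y)$ agree
a.e.\ on $[0,\theta]\times\Omega$. So $\partial_yJ(\cdot,y)$ exists and equals $J'(\cdot,y)$ a.e.\
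on this set. For $t\in[0,\theta]$ put
\[
W(t):=J(t,y)-E_t\Big[\int_\theta^TLX(s)ds+L\int_t^\theta\big(X(s)+J'(s,y)\big)_+ds\Big].
\]
Then $W(\theta)=0$ by \eqref{eq:Jboundary}. For $0<h\le\theta-t$, \eqref{eq:DPP} gives
\[
W(t)=E_t[W(t+h)]+S_hJ(t,y)-R_hJ(t,y).
\]
Corollary \ref{cor:monotone}, with $V=J$, $Y_t=y$ and $f(t)=E[|W(t)|]$, shows that $W(t)=0$ a.s.\
for each $t\le\theta$. This is \eqref{eq:BSPDE}.
\end{proof}

\end{document}
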